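# The Expressiveness of HyperLTL with Stuttering and Contexts on Non-terminating Asynchronous Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the expressive power of HyperLTL with stuttering and of HyperLTL with contexts on non-terminating asynchronous systems, i.e., systems that may idle in every state and have a trace that is not eventually constant. On these systems, each of the two logics defines exactly the hyperproperties definable in second-order arithmetic with quantification over the traces of the system. The translations are independent of the system, add no propositions, and preserve the number of quantifier alternations. Hence, on these systems, both logics coincide with generalized HyperLTL with stuttering and contexts and with the fixpoint logic $H_\mu$.

Without idling, the logics separate. Contexts, but not stuttering, remain complete on systems with a repeatable choice of bounded period. Of the four logics, only $H_\mu$ is complete on all finite systems with uncountably many traces. Finally, we show that satisfiability is $\Sigma^1_2$-complete for $H_\mu$ and for asynchronous HyperLTL with universally quantified trajectories.

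## 1. Introduction

Hyperproperties [CS10] are requirements that compare several executions of a system, as is typical in information-flow security. The logic HyperLTL [CFK+14] expresses them by quantifying over traces and reading these traces in lockstep. Lockstep is inadequate when a scheduler may delay a system arbitrarily, so several logics let time advance differently on different traces.

- HyperLTL with stuttering, $\mathrm{HyperLTL_S}$ [BPS21], moves each trace to the next position at which some designated LTL formula changes its truth value.
- HyperLTL with contexts, $\mathrm{HyperLTL_C}$ [BPS21], advances a selected set of traces and freezes the others.
- $\mathrm{GHyLTL_{S+C}}$ [BBST24] has both mechanisms, past operators, and quantifiers below temporal operators.
- Asynchronous HyperLTL, AHLTL [BCB+21], quantifies over a trajectory that schedules the traces.
- $H_\mu$ [GMO21] has fixpoints and a separate next operator for each trace.

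Regaud and Zimmermann proved that model-checking is equivalent to truth in second-order arithmetic for the first three logics [RZ25] and for AHLTL [RZ26]. Such results do not say which requirements a logic can state about a given system. The reductions use systems built for the purpose. For instance, the one for $\mathrm{HyperLTL_S}$ has a private proposition for each first-order variable of the arithmetic sentence.

Much less is known about expressiveness. HyperLTL corresponds to a fragment of first-order logic [FZ17]. On models consisting of a single trace, $\mathrm{HyperLTL_S}$ is as expressive as LTL, and $\mathrm{HyperLTL_C}$ with past operators is as expressive as first-order logic with addition [BPS22]. Beyond single traces, the results we know of compare the asynchronous logics with other hyperlogics. In particular, Bozzelli, Peron, and Sánchez [BPS22] showed that $\mathrm{HyperLTL_S}$ subsumes neither $\mathrm{HyperLTL_C}$ nor AHLTL. They asked whether $\mathrm{HyperLTL_C}$ subsumes the other two.

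These comparisons range over arbitrary sets of traces. Here, we ask what the logics can express about the systems they were designed for, namely those that can be delayed at any time.

### Our Contributions

Our yardstick is *trace arithmetic*: second-order arithmetic with additional variables that range over the traces of the system. It can count, quantify over uniform time bounds, compare numbers of observations, and follow chains of traces of unbounded length, as common knowledge requires. It subsumes all the logics above. We call a logic *complete* over a class of trace sets if it is as expressive as trace arithmetic over that class.

First, we prove that $\mathrm{HyperLTL_S}$ and $\mathrm{HyperLTL_C}$ are each complete over the non-terminating asynchronous trace sets, whether or not these are finite-state. One translation serves all such sets, and it preserves quantifier alternation. So, on these systems, each of the two mechanisms simulates the other. Each also simulates past operators, nested quantifiers, trajectories, and fixpoints. In particular, the question from [BPS22] has a positive answer on these systems. We do not address it for arbitrary sets.

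The difficulty is that the formula knows nothing about the system. There may be only one proposition, and the system may force arbitrarily long waits between changes. We therefore store all data in the *differences* between the waiting times of two traces.

For finite non-terminating asynchronous systems, this gives an exact correspondence with the analytical hierarchy. For $n\ge 3$, sentences with $n$ quantifier blocks, the first one existential, define exactly the $\Sigma^1_n$ hyperproperties. This fails for $n=2$.

Then, we study systems that cannot idle. Table 1 lists the results. A *choice* is a pair of behaviors between which the system can choose again and again. A finite system has one if and only if it has uncountably many traces.

| Class of trace sets | $\mathrm{HyperLTL_S}$ | $\mathrm{HyperLTL_C}$ | $\mathrm{GHyLTL_{S+C}}$ | $H_\mu$ |
|---|---|---|---|---|
| non-terminating and asynchronous | yes | yes | yes | yes |
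| with a choice of period $\le k$, for fixed $k\ge1$ | no | yes | yes | yes |
| with a choice | no | no | no | yes |
| all | no | no | no | no |

*Table 1. Completeness (Theorems 4.4, 5.5, and 7.4). Every negative entry holds already for the finite transition systems in the class.*

Finally, we reuse a normal form from the completeness proof to study satisfiability. For AHLTL with a universally quantified trajectory, this problem was known to be $\Sigma^1_1$-hard and in $\Sigma^1_2$ [RZ26]. We show that it is $\Sigma^1_2$-complete, and that the same holds for $H_\mu$. Both are thus strictly harder than $\mathrm{GHyLTL_{S+C}}$ satisfiability, which is $\Sigma^1_1$-complete [RZ25].

## 2. Preliminaries

We write $\mathbb N=\{0,1,\dots\}$. The expression $[P]$ is $1$ if the statement $P$ holds and $0$ otherwise. Except in Section 8, we fix a nonempty finite set $\mathrm{AP}$ of propositions. Let $\Sigma=2^{\mathrm{AP}}$. A *trace* is an element of $\Sigma^\omega$, and trace sets are always nonempty. A *hyperproperty* is a class of trace sets.

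A *transition system* $\mathcal T$ is a finite directed graph with a nonempty set of initial vertices, in which every vertex has a successor and a label from $\Sigma$. The set $\mathrm{Tr}(\mathcal T)$ consists of the label sequences of the infinite paths that start in an initial vertex.

### 2.1. Classes of Trace Sets

A trace set $\mathcal L$ is *asynchronous* if, for every $\sigma\in\mathcal L$, it contains

- $\sigma(0)^{n_0}\sigma(1)^{n_1}\cdots$ for all $n_0,n_1,\ldots\ge1$, and
- $\sigma(0)\cdots\sigma(i-1)\,\sigma(i)^\omega$ for all $i$.

The traces of any finite or infinite system with a self-loop at every vertex form such a set. We call $\mathcal L$ *non-terminating* if it contains a trace that is not eventually constant.

A *choice* in $\mathcal L$ is a triple $(u,v,w)$ of finite words such that $u\{v,w\}^\omega\subseteq\mathcal L$ and neither of $v,w$ is a prefix of the other. Its *period* is $\gcd(|v|,|w|)$.

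**Remark 2.1.** The set $\mathrm{Tr}(\mathcal T)$ has a choice if and only if it is uncountable. A choice clearly yields uncountably many traces. If there is none, then for each reachable vertex $q$, the labels of all cycles at $q$ are prefixes of one infinite word. Every trace is then determined by a finite prefix and a vertex that is visited infinitely often.

### 2.2. Stuttering and Contexts

We follow the definitions in [RZ25]. PLTL denotes LTL with past operators. Let $\Gamma$ be a finite set of PLTL formulas. A position $i$ of a trace is a *proper $\Gamma$-changepoint* if $i=0$ or some formula in $\Gamma$ has different truth values at $i-1$ and $i$. It is a *$\Gamma$-changepoint* if it is a proper one or lies beyond the last proper one.

The formulas of $\mathrm{GHyLTL_{S+C}}$ are given by
$$\varphi::=p_x\mid\neg\varphi\mid\varphi\vee\varphi\mid\langle C\rangle\varphi\mid \mathbf X_\Gamma\varphi\mid\varphi\,\mathbf U_\Gamma\,\varphi\mid \mathbf Y_\Gamma\varphi\mid\varphi\,\mathbf S_\Gamma\,\varphi\mid\exists x.\varphi\mid\forall x.\varphi,$$
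where $C$ is a nonempty finite set of trace variables. During evaluation over $\mathcal L$, each variable holds a trace and a pointer into it. There is also a current *context*, which initially contains all variables.

- The atom $p_x$ holds if $p$ holds at the pointer of $x$.
- A quantifier binds its variable to a trace of $\mathcal L$, with pointer $0$.
- The operator $\langle C\rangle$ makes $C$ the current context.
- A *$\Gamma$-step* moves the pointer of each variable in the context to the next $\Gamma$-changepoint of its own trace. The operators $\mathbf X_\Gamma$ and $\mathbf U_\Gamma$ are next and until along $\Gamma$-steps.
- The operators $\mathbf Y_\Gamma$ and $\mathbf S_\Gamma$ are yesterday and since along backward $\Gamma$-steps. Such a step is possible if no pointer in the context is $0$.

We use $\mathbf F$ and $\mathbf G$ as usual. Every position is an $\emptyset$-changepoint, and we omit the label $\emptyset$.

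Both $\mathrm{HyperLTL_S}$ and $\mathrm{HyperLTL_C}$ consist of prenex formulas in which no past operator occurs, not even in a label. The former has no context operators, and the latter has only the label $\emptyset$. A prenex sentence is $\Sigma_n$ (respectively $\Pi_n$) if it has $n$ alternating quantifier blocks, beginning with an existential (universal) one.

### 2.3. Trajectories and Fixpoints

An AHLTL sentence consists of trace quantifiers followed by $\mathsf E\psi$ or $\mathsf A\psi$, where $\psi$ is an LTL formula over atoms $p_x$. A *trajectory* is an infinite sequence of nonempty sets of variables of $\psi$, which says whose pointers advance in each step. The formula $\mathsf E\psi$ (respectively $\mathsf A\psi$) holds if $\psi$ holds along some (every) trajectory. The sentences that use $\mathsf A$ form the fragment A-AHLTL.

In [BCB+21, BPS22], trajectories must be *fair*, i.e., advance every variable infinitely often. In [RZ26], they need not be. Our proofs work under both conventions.

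An $H_\mu$ sentence consists of trace quantifiers followed by a formula of the grammar
$$\psi::=p_x\mid Z\mid\neg\psi\mid\psi\vee\psi\mid\bigcirc_x\psi\mid\mu Z.\psi,$$
where $Z$ occurs only positively in the body of $\mu Z.\psi$. It is evaluated over tuples of pointers. The operator $\bigcirc_x$ increments the pointer of $x$, and $\mu$ denotes the least fixpoint. We write $\bigcirc_C$ for the composition of the $\bigcirc_x$ with $x\in C$.

The logic $H_\mu$ subsumes $\mathrm{HyperLTL_S}$ and $\mathrm{HyperLTL_C}$ [BPS21]. It also subsumes AHLTL with fair trajectories, by a computable translation [BPS22, Theorem 3.4 and Corollary 3.5].

### 2.4. Arithmetic over Traces

*Trace arithmetic* (TA) extends second-order arithmetic over $(\mathbb N,+,\cdot,<,\in)$ by trace variables, which range over $\mathcal L$, and atoms $p_x(n)$, which mean $p\in x(n)$. A formula is *arithmetical* if it quantifies only over numbers. It is *additive* if, moreover, it contains neither multiplication nor set variables.

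For $n\ge1$, a $\Sigma_n$ or $\Pi_n$ sentence of TA has $n$ alternating blocks of set and trace quantifiers, followed by an arithmetical matrix. Every TA sentence can be brought into this form: make it prenex, and let the least element of a set stand for a number. For the classes $\Sigma^1_n$ and their normal forms, see [Rog87].

**Lemma 2.2.** *Every sentence of $\mathrm{GHyLTL_{S+C}}$, AHLTL, or $H_\mu$ is equivalent to a TA sentence. For $\mathrm{HyperLTL_S}$ and $\mathrm{HyperLTL_C}$, one can keep the quantifier prefix and use an arithmetical matrix.*

*Proof.* We transcribe the semantics, as in [RZ25, Lemma 5.1], with number variables for the pointers. The truth of a fixed PLTL formula, being a $\Gamma$-changepoint, and the result of $i$ many $\Gamma$-steps are all arithmetical in the trace. So temporal operators need only number quantifiers. A trajectory is coded by a set. A tuple of pointers belongs to a least fixpoint if and only if it belongs to every pre-fixpoint, which is one set quantifier. ∎

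One of these logics is *complete* over a class $\mathcal C$ of trace sets if, for every TA sentence, it has a sentence with the same models in $\mathcal C$. It is complete *level by level* if there is a computable such translation that maps $\Sigma_n$ sentences to $\Sigma_n$ sentences and $\Pi_n$ sentences to $\Pi_n$ sentences.

## 3. A Normal Form for Arithmetic

In this section, we reduce arithmetical statements about sets to LTL and a single further operation, the selection of a subsequence. This is the operation that stuttering and trajectories will implement.

We identify a tuple of subsets of $\mathbb N$ with its characteristic word, so that LTL formulas can be evaluated on it. For an infinite set $A=\{a_0<a_1<\cdots\}$, let
$$X{\restriction}A=\{j\mid a_j\in X\}.$$
A *selection constraint* is an equation $Z=X{\restriction}A$ between set variables. The next proof uses the classical encoding of a computation as a sequence of configurations.

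**Lemma 3.1.** *Let $\alpha(\bar X)$ be an arithmetical formula whose free variables are set variables. One can compute an equivalent formula*
$$\exists\bar Y.\ \theta\wedge\bigwedge\nolimits_i Z_i=X_i{\restriction}A_i,$$
*where the $X_i,Z_i,A_i$ are among $\bar X,\bar Y$, and $\theta$ is an LTL formula implying that every $A_i$ is infinite and contains $0$.*

*Proof.* Since $\alpha$ is $\Sigma^1_1$, it is effectively equivalent to a formula $\exists W\,\forall m\,\exists n\,\rho(\bar X,W,m,n)$ with $\rho$ decidable [Rog87, Chapter 16]. So we can construct a deterministic Turing machine with one tape that never halts and has the following property. Started with the characteristic word of $(\bar X,W)$ on its tape, it visits a distinguished state infinitely often if and only if $\forall m\,\exists n\,\rho$ holds.

After $n$ steps, the head is on one of the cells $0,\dots,n$. Let *row $n$* list the cells $0,\dots,n+1$ at that time. The state is written on the cell under the head, and the first cell is marked. Let $c$ be the concatenation of all rows. Let $c'$ arise from $c$ by performing one step of the machine inside every row. These words satisfy the following conditions.

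1. There are infinitely many rows, each of length at least $2$. Row $0$ has length $2$, and its first cell carries the initial state. No last cell of a row of $c$ carries a state.
2. Each row of $c'$ results from the corresponding row of $c$ by one step.
3. Deleting row $0$ and the last cell of each remaining row from $c$ yields $c'$, including the marks.
4. The tape symbols in row $0$, followed by those in the last cells of the remaining rows of $c$, spell the input.

Conversely, these conditions determine $c$. By 1 and 4, row $0$ is correct. By 3 and 4, row $n+1$ of $c$ is row $n$ of $c'$ followed by input symbol $n+2$. So by 1 and 2, it is correct if row $n$ is.

Hence, $\alpha$ holds if and only if there are $W,c,c'$ satisfying 1–4 such that the distinguished state occurs infinitely often in $c$. We code $c$ and $c'$ by tuples of sets. Then 3 and 4 are conjunctions of selection constraints. Everything else, including the definitions of the selecting sets, is $\omega$-regular.

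If a selecting set $A$ does not contain $0$, we select by $A\cup\{0\}$ and drop the first position of the result, which is an $\omega$-regular operation. Finally, an $\omega$-regular condition becomes an LTL formula once an accepting run of a Büchi automaton is existentially quantified. ∎

## 4. Completeness of $\mathrm{HyperLTL_S}$

In this section, we translate trace arithmetic into $\mathrm{HyperLTL_S}$. Throughout, $\mathcal L$ is non-terminating and asynchronous, and $\tau\in\mathcal L$ is not eventually constant. None of the formulas we construct depends on $\mathcal L$ or $\tau$.

The proof has three parts. We first implement summation and then derive all arithmetical relations between sets. Finally, we convert arbitrary traces into sets. As in [RZ25, Lemma 5.2], we compare lengths by following a stuttering step with synchronous steps. However, we have no private propositions with which to control how individual traces stutter.

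For a trace $x$, let $0=c^x_0<c^x_1<\cdots$ be its $\mathrm{AP}$-changepoints. *Block $j$* of $x$ is the interval $[c^x_j,c^x_{j+1})$, and $\ell^x_j$ is its length. So the blocks are the finite maximal runs of equal letters, followed by blocks of length $1$ if $x$ becomes constant.

As $\mathcal L$ is asynchronous, every sequence that dominates $\ell^\tau$ pointwise equals $\ell^w$ for some $w\in\mathcal L$ that is not eventually constant. We call $w$ *long* if $\ell^w_j>\max(\ell^\tau_0,\dots,\ell^\tau_j)$ for all $j$.

Consider the formulas
$$\begin{aligned}
\mathit{same}_x&=\textstyle\bigwedge_{p\in \mathrm{AP}}(p_x\leftrightarrow\mathbf X p_x),\\
\mathit{end}_x&=\neg \mathit{same}_x\vee\mathbf G\,\mathit{same}_x,\\
\mathit{eq}(x,y)&=(\neg \mathit{end}_x\wedge\neg \mathit{end}_y)\ \mathbf U\ (\mathit{end}_x\wedge \mathit{end}_y),\\
\mathit{after}(x,y,\chi)&=(\neg \mathit{end}_x\wedge\neg \mathit{end}_y)\ \mathbf U\ (\mathit{end}_x\wedge\neg \mathit{end}_y\wedge\mathbf X\chi).
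\end{aligned}$$
The formula $\mathit{end}_x$ holds exactly at the last positions of the blocks of $x$. Thus, $\mathit{eq}(x,y)$ says that the two pointers are equally far from the ends of their blocks. The formula $\mathit{after}(x,y,\chi)$ says that the block of $x$ ends first, and that $\chi$ holds when $x$ enters its next block.

*Stage $j$* is the situation in which every pointer is at the beginning of block $j$ of its own trace. Evaluation begins at stage $0$, and an $\mathrm{AP}$-step leads from stage $j$ to stage $j+1$. So operators labeled by $\mathrm{AP}$ let us write LTL formulas over the sequence of stages. At stage $j$, the following tests are available.

| Test | Formula |
|---|---|
| $p$ holds in block $j$ of $x$ | $p_x$ |
| $x$ is constant from block $j$ on | $\mathbf G\,\mathit{same}_x$ |
| $\ell^x_j\ge2$ | $\neg\mathit{end}_x$ |
| $\ell^y_j=\ell^x_j$ | $\mathit{eq}(x,y)$ |
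| $\ell^y_j=\ell^x_j+1$ | $\mathit{after}(x,y,\mathit{end}_y)$ |
| $\ell^y_j=\ell^x_j+\ell^x_{j+1}$ | $\mathit{after}(x,y,\mathit{eq}(x,y))$ |

A pair $(x,y)$ of traces *codes* the set $\{j\mid\ell^x_j\ne\ell^y_j\}$. Every $X\subseteq\mathbb N$ has a code in $\mathcal L$: take $x=\tau$ and $\ell^y_j=\ell^\tau_j+[j\in X]$. From now on, a set variable abbreviates a pair of trace variables, and "$j\in X$" abbreviates the test $\neg\mathit{eq}$ on this pair at stage $j$.

A relation between traces and sets is *$\exists$-definable* if a $\mathrm{HyperLTL_S}$ formula with only existential quantifiers defines it, for every $\mathcal L$ as above and all codes of the sets. Such relations are closed under conjunction and existential quantification. They include all LTL conditions on sets.

Stages address blocks by their index, whereas synchronous formulas address them by their position. Using both, we can merge consecutive blocks of a trace and thereby add their lengths.

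**Lemma 4.1.** *There is an existential $\mathrm{HyperLTL_S}$ formula $\mathit{Sum}(A,X,y,y')$ with the following properties.*

1. *If it holds, then $A=\{0=a_0<a_1<\cdots\}$ is infinite and, for all $j$,*
$$\ell^{y'}_j-\ell^y_j=|X\cap[a_j,a_{j+1})|.$$
2. *For every infinite $A$ containing $0$, every $X$, and every sequence $\beta\in\mathbb N^\omega$, it holds for some long $y,y'\in\mathcal L$ with $\ell^y\ge\beta$ pointwise.*

*Proof.* Let $\mathit{Merge}(A,w,y)$ say that there is a trace $\hat w$ such that

- $A$ is infinite, $0\in A$, and $\ell^w_j\ge2$ for all $j$,
- $\ell^{\hat w}_j-\ell^w_j=[j+1\notin A]-[j\notin A]$ for all $j$, and
- $\mathbf G\big(\mathit{end}_y\leftrightarrow(\mathit{end}_w\wedge \mathit{end}_{\hat w})\big)$ holds.

The first two items are LTL conditions on stages, and the third one is synchronous.

Suppose that $\mathit{Merge}(A,w,y)$ holds. Summing up the second item gives $c^{\hat w}_j=c^w_j+[j\notin A]$. As all blocks of $w$ have length at least $2$, no position $c^w_j+1$ is a changepoint of $w$. So the common changepoints of $w$ and $\hat w$ are the $c^w_a$ with $a\in A$. The third item now gives
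$$c^y_j=c^w_{a_j}\quad\text{for all }j.\tag{1}$$

Conversely, let $w$ be long and let $A$ be infinite with $0\in A$. The lengths prescribed for $\hat w$ are at least $\ell^w_j-1\ge\ell^\tau_j$. The lengths prescribed for $y$ by (1) are at least $\ell^w_{a_j}$, and $a_j\ge j$. So $\hat w$ and $y$ exist in $\mathcal L$, and $y$ is long.

Now let $\mathit{Sum}(A,X,y,y')$ say that there are $w,w'$ with $\ell^{w'}_j=\ell^w_j+[j\in X]$ for all $j$, such that $\mathit{Merge}(A,w,y)$ and $\mathit{Merge}(A,w',y')$ hold. Property 1 follows from (1). For Property 2, take a long $w$ whose block lengths are nondecreasing and dominate $\beta$. Then $w'$ exists and is long, and $\ell^y_j\ge\ell^w_{a_j}\ge\ell^w_j\ge\beta_j$. ∎

**Lemma 4.2.** *Every arithmetical relation between sets is effectively $\exists$-definable.*

*Proof.* By Lemma 3.1, it suffices to define $Z=X{\restriction}A$ for infinite $A$ containing $0$. We have $|X\cap A\cap[a_j,a_{j+1})|=[a_j\in X]$. So, by Lemma 4.1, the constraint holds if and only if some pair $(y,y')$ satisfies $\mathit{Sum}(A,X\cap A,y,y')$ and codes $Z$. ∎

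It remains to make the traces of the system accessible to this arithmetic. A *description* of a trace $x$ is a tuple $(A,A',(B_p)_{p\in\mathrm{AP}})$ of sets such that

- $A=\{0=a_0<a_1<\cdots\}$ with $a_{j+1}-a_j=\ell^x_{j+1}$ for all $j$,
- $A'=\{0=a'_0<a'_1<\cdots\}$ is infinite with $a'_1=\ell^x_0$, and
- $B_p=\{j\mid p\text{ holds in block }j\text{ of }x\}$.

Then $c^x_{j+1}=a'_1+a_j$. So the atom $p_x(n)$ is expressed by a fixed arithmetical formula in any description of $x$. Block $0$ is treated separately because we measure a block by appending it to its predecessor.

**Lemma 4.3.** *The relation "$(A,A',(B_p)_p)$ is a description of $x$" is $\exists$-definable.*

*Proof.* The condition on the $B_p$ is an LTL condition on stages.

*The set $A$.* We require traces $y,y',x_0,x_1$ such that $\mathit{Sum}(A,\mathbb N,y,y')$ holds and, at every stage $j$, one of the following is true:

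- $x$ is constant from block $j$ on and $\ell^{y'}_j=\ell^y_j+1$, or
- for some $i\in\{0,1\}$, we have $\ell^{x_i}_j=\ell^y_j$, $\ \ell^{x_i}_{j+1}=\ell^x_{j+1}$, and $\ell^{y'}_j=\ell^{x_i}_j+\ell^{x_i}_{j+1}$.

In both cases, $\ell^{y'}_j-\ell^y_j=\ell^x_{j+1}$. By Lemma 4.1, this difference equals $a_{j+1}-a_j$, so $A$ is correct.

Conversely, let $A$ be correct. Lemma 4.1 provides $y,y'$ with $\ell^y\ge\ell^x$. Obtain $x_i$ from $x$ by stretching block $j$ to length $\ell^y_j$, for every $j\equiv i\pmod 2$ such that $x$ is not constant from block $j$ on. These blocks are finite maximal runs. So $x_i\in\mathcal L$, and all other blocks keep their indices and lengths. Hence, the first alternative holds at the stages from which $x$ is constant. At every other stage $j$, the second one holds with $i\equiv j\pmod 2$.

*The set $A'$.* Let $\mathit{same}$ be the formula $\mathit{same}_x$ without subscripts, and let
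$$\Delta=\{\,p\wedge\mathbf G\mathbf F\neg\mathit{same}\mid p\in\mathrm{AP}\,\}.$$
On an eventually constant trace, all formulas in $\Delta$ are false everywhere, so a $\Delta$-step advances by one position. On any other trace, it advances to the beginning of the next block. Define
$$\mathit{jump}(h,v)=\neg\mathit{end}_h\wedge\mathbf X_\Delta\,\mathit{eq}(h,v).$$
Suppose that $h$ is eventually constant, that $v$ is not, and that both pointers are at a position $n$ lying in block $0$ of both traces. Then $\mathit{jump}(h,v)$ holds if and only if
$$\ell^h_0=n+1+\ell^v_1.\tag{2}$$

We require traces $y,y',h,h',v$ such that

- $\mathit{Sum}(A',\mathbb N,y,y')$ holds, $\ell^h_0=\ell^y_0$, and $\ell^{h'}_0=\ell^{y'}_0$,
- $h$ and $h'$ are eventually constant, and $v$ is not, and
- $\mathit{jump}(h,v)\wedge\mathit{after}(x,v,\mathit{true})\wedge\mathit{after}(x,h',\mathit{jump}(h',v))$ holds at stage $0$.

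The last item says that position $\ell^x_0$ lies in block $0$ of both $v$ and $h'$, that (2) holds for $h$ with $n=0$, and that (2) holds for $h'$ with $n=\ell^x_0$. Therefore,
$$a'_1=\ell^{y'}_0-\ell^y_0=\ell^{h'}_0-\ell^h_0=\ell^x_0.$$

Conversely, let $A'$ be correct. Choose $y,y'$ by Lemma 4.1 with $\ell^y_0>\ell^\tau_0+\ell^\tau_1$. Obtain $v$ by stretching $\tau$ so that $\ell^v_0>\ell^x_0$ and $\ell^v_1=\ell^y_0-1$. Let $s$ and $t$ be the letters in the first two blocks of $\tau$. Put $h=s^{\ell^y_0}t^\omega$ and $h'=s^{\ell^{y'}_0}t^\omega$. These traces belong to $\mathcal L$ because it is asynchronous, and they meet all requirements. ∎

The three lemmas together yield the translation.

**Theorem 4.4.** *$\mathrm{HyperLTL_S}$ is complete, level by level, over the non-terminating asynchronous trace sets.*

*Proof.* Consider a $\Sigma_n$ or $\Pi_n$ sentence of TA with matrix $\alpha$. We keep its trace quantifiers and replace every set quantifier by two trace quantifiers of the same kind. This is correct because every pair codes a set and every set has a code.

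The matrix $\alpha$ holds if and only if its traces have descriptions that, together with its sets, satisfy a certain arithmetical relation between sets. By Lemmas 4.2 and 4.3, $\alpha$ is thus $\exists$-definable. The same is true of $\neg\alpha$.

If the innermost block is existential, we replace $\alpha$ by its existential definition. Otherwise, we replace it by the negation of the existential definition of $\neg\alpha$. In either case, the new quantifiers join the innermost block. ∎

## 5. Completeness of $\mathrm{HyperLTL_C}$ and $H_\mu$

In this section, we treat contexts and fixpoints. Contexts give direct access to addition, so the main task is to decode arbitrary sets from traces.

Overlapping contexts were used for addition in [BPS22] and in [RZ25, Lemma 5.3]. The former compares numbers using past operators, and the latter uses traces that mark a single position. Neither is available here. Instead, we compare numbers by comparing suffixes of a trace that is not ultimately periodic.

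**Lemma 5.1.** *Let $\alpha(\bar x)$ be an additive formula without free number variables. One can compute an existential and a universal $\mathrm{HyperLTL_C}$ formula that are equivalent to $\alpha$ over every trace set containing a trace that is not ultimately periodic.*

*Proof.* We may assume that all atoms have the form $p_x(n)$, $n=n'$, or $n+n'=n''$, with pairwise distinct number variables. We may also assume that each number variable is quantified exactly once, by an existential quantifier, and occurs in some atom.

Let $z$ be a new variable that holds a trace that is not ultimately periodic. The suffixes of this trace are pairwise distinct. So we can replace each equation $t=t'$ by
$$\neg\exists m.\ \neg\textstyle\bigwedge_{p}\big(p_z(t+m)\leftrightarrow p_z(t'+m)\big),$$
with $m$ fresh. Now every occurrence $o$ of an atom has the form $p_x(t_o)$, where $t_o$ is a sum of distinct variables.

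For each such occurrence, we introduce a fresh *copy* $x_o$ of its trace variable. Let $C_n$ be the set of copies $x_o$ such that $n$ occurs in $t_o$. We obtain $\alpha'$ by replacing each occurrence $o$ by $p_{x_o}$ and each quantifier $\exists n$ by $\langle C_n\rangle\mathbf F$.

Assume that every copy holds the same trace as its original. Consider a subformula $\beta$ and values for the number variables quantified above $\beta$. For each $o$ in $\beta$, put the pointer of $x_o$ at the sum of the values of those of these variables that occur in $t_o$. Then $\beta'$ holds if and only if $\beta$ does. This follows by induction, as $\langle C_n\rangle\mathbf F$ adds one arbitrary number to exactly the pointers in $C_n$. In particular, $\alpha'$ is equivalent to $\alpha$ when all pointers are $0$.

Let $z'$ be one more copy of $z$. Let $\gamma$ state that every copy equals its original, which is a synchronous condition, and that
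$$\langle z,z'\rangle\mathbf G\ \langle z'\rangle\mathbf X\mathbf G\ \langle z,z'\rangle\mathbf F\ \textstyle\bigvee_p\neg(p_z\leftrightarrow p_{z'}).$$
This formula says that $z$ is not ultimately periodic. We quantify $z$ and all copies, either existentially in $\gamma\wedge\alpha'$ or universally in $\gamma\to\alpha'$. ∎

A *decoder* for a class $\mathcal C$ is an additive formula $\delta(n,x,y)$ such that, for all $\mathcal L\in\mathcal C$ and $X\subseteq\mathbb N$, there are $x,y\in\mathcal L$ with $X=\{n\mid\delta(n,x,y)\}$.

**Lemma 5.2.** *If $\mathcal C$ has a decoder, then $\mathrm{HyperLTL_C}$ is complete, level by level, over $\mathcal C$.*

*Proof.* We first eliminate multiplication by the classical use of squares. The set $S$ of squares is the only infinite set that begins with $0,1$ and whose successive gaps grow by $2$. This condition needs no multiplication. Moreover, $m=n^2$ holds if and only if $m$ and $m+2n+1$ are consecutive elements of $S$. Products are determined by $2mn+m^2+n^2=(m+n)^2$. So we quantify $S$ in the innermost block, guarded by its defining condition, and rewrite the matrix without multiplication.

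Next, we replace every set quantifier by two trace quantifiers of the same kind, and every membership atom by the decoder. The matrix is now additive. Every $\mathcal L\in\mathcal C$ is uncountable, so it contains a trace that is not ultimately periodic. We apply the version of Lemma 5.1 that matches the innermost block. ∎

**Lemma 5.3.** *The class of non-terminating asynchronous trace sets has a decoder. For each $k\ge1$, so does the class of trace sets with a choice of period at most $k$.*

*Proof.* For the first class, let $\delta(n,x,y)$ say the following: there is a position $i$ at which the letter of $x$ changes, such that the first change of $y$ at or after $i$ happens at $i+n+1$.

Given $X$, and with the notation of Section 4, stretch $\tau$ to traces $x,y$ with
$$\ell^x_j=\ell^\tau_j+j\qquad\text{and}\qquad c^y_{j+1}=c^x_{j+1}+(j+1)\cdot[j\in X].$$
The trace $y$ exists since $\ell^y_j\ge\ell^x_j-j=\ell^\tau_j$. We have $c^y_j\le c^x_j+j<c^x_{j+1}$. So the first change of $y$ at or after $c^x_{j+1}$ is $c^y_{j+1}$, and the decoded set is $X$.

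For the second class, consider traces $x\ne y$ and let $f$ be the first position at which they differ. A *marker* is a position $m\ge f$ such that $x$ and $y$ differ at $m$ and agree on $[m-f,m)$. Being a marker is additive. Let $m_0<m_1<\cdots$ be the markers and let $K=k!$. The additive formula $\delta(n,x,y)$ says that some two consecutive markers have distance $m_1-m_0+K(n+1)$.

Let $(u,v,w)$ be a choice of period at most $k$. The words $V=vw$ and $W=wv$ are distinct and equally long. For words $d_j\in\{v,w\}^*$, the traces
$$x=uV\;V d_0\,V d_1\,V d_2\cdots\qquad\text{and}\qquad y=uV\;W d_0\,W d_1\,W d_2\cdots\tag{3}$$
belong to $\mathcal L$. Their first difference $f$ is at least $|V|$ and does not depend on the $d_j$.

If all $|d_j|\ge f$, then the markers are exactly the first differences within the places where $V$ stands against $W$. Indeed, each of these is preceded by $f$ agreements. Every other difference lies fewer than $|V|\le f$ positions after an earlier one. So $m_{j+1}-m_j=|V|+|d_j|$.

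Since $\gcd(|v|,|w|)$ divides $K$, there is a multiple $G\ge f$ of $K$ such that all multiples of $K$ from $G$ on are lengths of words in $\{v,w\}^*$. Choose $|d_0|=G$ and $|d_{j+1}|=G+K(j+1)\cdot[j\in X]$. The decoded set is then $X$. ∎

The bound on the period was needed to divide distances by it. With fixpoints, we can count the markers instead.

**Lemma 5.4.** *$H_\mu$ is complete over the trace sets with a choice.*

*Proof.* Fix a linear order on $\Sigma$. Let a pair $(x,y)$ represent the set of all $n$ such that the marker $m_n$ exists and $x(m_n)<y(m_n)$. Every set is represented: in (3), take all $|d_j|\ge f$, and exchange $V$ and $W$ between the two traces wherever necessary.

We repeat the proofs of Lemmas 5.2 and 5.1 with this representation, writing $\mu Z.\,\beta\vee\bigcirc_C Z$ for $\langle C\rangle\mathbf F\beta$. Only the atoms $n\in X$ need a new translation.

Let $\mathit{mark}(m)$ and $\mathit{less}(m)$ be the additive formulas stating that $m$ is a marker and that $x(m)<y(m)$. Using fresh number variables $i$ and $m$, we translate $n\in X$ into
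$$\mu Z.\ \big(\mathit{mark}(m)\wedge i=n\wedge\mathit{less}(m)\big)'\ \vee\ \big(\mathit{mark}(m)'\wedge\bigcirc_{C_i}\bigcirc_{C_m}Z\big)\ \vee\ \big(\neg\mathit{mark}(m)'\wedge\bigcirc_{C_m}Z\big).$$
The primes denote the translation from Lemma 5.1. The copies it creates are put into $C_n$, $C_i$, and $C_m$ by the same rule as before.

The variables $i$ and $m$ start with value $0$, and $\bigcirc_{C_i}$ and $\bigcirc_{C_m}$ increment them. While the fixpoint is unfolded, $i$ is always the number of markers below $m$. Hence, the formula holds if and only if $m_n$ exists and satisfies $\mathit{less}$. ∎

Recall that $\mathrm{GHyLTL_{S+C}}$ and $H_\mu$ subsume $\mathrm{HyperLTL_C}$. Together with Lemma 2.2 and Theorem 4.4, the lemmas of this section give all positive entries of Table 1.

**Theorem 5.5.**

1. *Over the non-terminating asynchronous trace sets, $\mathrm{HyperLTL_S}$, $\mathrm{HyperLTL_C}$, $\mathrm{GHyLTL_{S+C}}$, $H_\mu$, and TA are equally expressive, and they subsume AHLTL. Over these sets, the $\Sigma_n$ fragments of $\mathrm{HyperLTL_S}$, $\mathrm{HyperLTL_C}$, and TA are equally expressive for every $n\ge1$. So are their $\Pi_n$ fragments.*
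2. *For every $k\ge1$, $\mathrm{HyperLTL_C}$ is complete, level by level, over the trace sets with a choice of period at most $k$.*
3. *$H_\mu$ is complete over the trace sets with a choice. In particular, it is complete over the transition systems with uncountably many traces.*

## 6. Finite-state Definability

In this section, we characterize definability by the complexity of recognizing the systems that satisfy a hyperproperty. Let $\mathcal A$ be the set of transition systems that have a self-loop at every vertex and a trace that is not eventually constant. We identify systems with their codes in $\mathbb N$, so $\mathcal A$ is a decidable set. For a hyperproperty $H$, let
$$I_H=\{\mathcal T\in\mathcal A\mid\mathrm{Tr}(\mathcal T)\in H\}.$$

The idea is that a sentence can guess a transition system and check that it generates the model.

**Theorem 6.1.** *Let $n\ge3$. The following are equivalent for every hyperproperty $H$.*

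1. *A $\Sigma_n$ sentence of $\mathrm{HyperLTL_S}$ defines $H$ over $\mathcal A$.*
2. *A $\Sigma_n$ sentence of $\mathrm{HyperLTL_C}$ defines $H$ over $\mathcal A$.*
3. *$I_H\in\Sigma^1_n$.*

*Proof.* By Theorem 5.5, both 1 and 2 are equivalent to definability by a $\Sigma_n$ sentence of TA. By König's lemma, a trace belongs to $\mathrm{Tr}(\mathcal T)$ if and only if each of its prefixes labels a path from an initial vertex. This condition is arithmetical. So replacing trace quantifiers by guarded set quantifiers turns a $\Sigma_n$ sentence into a $\Sigma^1_n$ definition of $I_H$.

Conversely, let $I_H\in\Sigma^1_n$. Consider the TA sentence stating that there is a system $\mathcal T$ such that

- $\mathcal T\in I_H$,
- every trace $x$ belongs to $\mathrm{Tr}(\mathcal T)$, and
- for every set $Y$ there is a trace $x$ such that, if $Y$ codes an element of $\mathrm{Tr}(\mathcal T)$, then this element is $x$.

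We quantify $\mathcal T$ as a singleton set. The first item is $\Sigma_n$, and the other two are $\Pi_2$. As $n\ge3$, the whole sentence has a $\Sigma_n$ prenex form. It holds in $\mathcal L$ if and only if $\mathcal L=\mathrm{Tr}(\mathcal T)$ for some $\mathcal T\in I_H$. So it defines $H$ over $\mathcal A$. ∎

Thus, over $\mathcal A$, every decidable hyperproperty has an $\exists^*\forall^*\exists^*$ definition in both logics. This includes all HyperLTL sentences, however many alternations they have. Also, the alternation hierarchies of both logics are strict over $\mathcal A$ from level $3$ on. Indeed, for a letter $a$, the sets $a^N\Sigma^\omega$ are pairwise distinct trace sets of systems in $\mathcal A$, so every set of numbers $N$ gives a hyperproperty of the same analytical complexity.

**Remark 6.2.** The theorem fails for $n=2$. Let $\mathcal L_\infty$ contain the traces in which at most one maximal run of equal letters has length $1$. Let $\mathcal L_m$ additionally require that this run, if it exists, is among the first $m$ runs. All these sets are generated by systems in $\mathcal A$, and $\mathcal L_\infty$ is the union of the strictly increasing chain of the $\mathcal L_m$.

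Since $\Pi_2$ sentences are preserved under unions of chains, none of them defines "$\mathcal L\ne\mathcal L_\infty$" over $\mathcal A$. So no $\Sigma_2$ sentence defines the decidable hyperproperty "$\mathcal L=\mathcal L_\infty$".

## 7. Limits of Completeness

In this section, we prove the negative entries of Table 1. One hyperproperty witnesses all of them except the one for $H_\mu$:

> $\mathit{Square}$: the longest common prefix of all traces is finite, and its length is a perfect square.

It is clearly definable in TA. Let $a$ and $b$ be distinct letters. We begin with a standard locality property.

**Lemma 7.1.** *For every finite set $\Theta$ of PLTL formulas there is a $T\ge1$ with the following property. On traces $a^{n_0}b\,a^{n_1}b\cdots$ with all $n_j\ge T$, the truth values of the formulas in $\Theta$ at position $i$ are determined by three numbers, each capped at $T$:*

- *the number of $b$'s before $i$,*
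- *the number of consecutive $a$'s immediately before $i$, and*
- *the number of consecutive $a$'s from $i$ on.*

*Proof.* The formulas in $\Theta$ are first-order definable, say with quantifier rank $q$. Their truth at $i$ depends only on the letter at $i$ and on the rank-$q$ types of the words to the left and right of $i$. These types are compatible with finite and infinite concatenation. Moreover, $v^n$ and $v^{n+1}$ have the same type for every word $v$ and all $n\ge2^q$ (see, e.g., [Tho97]). So $T=2^q+1$ suffices. ∎

Stuttering is powerless on a common prefix if it moves all pointers alike there.

**Lemma 7.2.** *No $\mathrm{HyperLTL_S}$ sentence defines $\mathit{Square}$ over the transition systems with a choice of period $1$.*

*Proof.* Let $\varphi$ be a sentence with matrix $\psi$. For every label $\Gamma$ in $\varphi$, let $\Theta$ contain the formulas of $\Gamma$ and the formula $\mathbf F\bigvee_{\theta\in\Gamma}(\theta\leftrightarrow\neg\mathbf X\theta)$. Take $T$ from Lemma 7.1, and let
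$$\mathcal L_N=a^N\{a^Tb,\ a^{T+1}b\}^\omega.$$
This set is generated by a transition system and has a choice of period $1$. Its longest common prefix has length $N+T$.

The formulas in $\Theta$ are past-free, so their truth at a position depends only on the suffix starting there. By Lemma 7.1, applied to these suffixes, each formula in $\Theta$ has one and the same truth value at the positions $0,\dots,N$ of all traces of all $\mathcal L_N$. So each label $\Gamma$ is of one of two kinds:

- every position of every such trace is a $\Gamma$-changepoint, or
- none of the positions $1,\dots,N$ is a $\Gamma$-changepoint of any trace in $\mathcal L_N$.

Fix a tuple $\bar\sigma$ of traces in $\mathcal L_0$, and prepend $a^N$ to each of them. Consider the subformulas $\chi$ of $\psi$ and the formulas $\mathbf X_\Gamma\chi$, for the labels $\Gamma$ in $\varphi$. For $i\le N$, let $t_i$ be the set of those that hold when all pointers are at $i$. Then $t_N$ depends only on $\bar\sigma$.

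Let $i<N$. For $\Gamma$ of the first kind, $\mathbf X_\Gamma\chi\in t_i$ if and only if $\chi\in t_{i+1}$. For $\Gamma$ of the second kind, $\mathbf X_\Gamma\chi\in t_i$ if and only if $\mathbf X_\Gamma\chi\in t_{i+1}$. The rest of $t_i$ is determined by the letter $a$ and the expansion law for until.

So $t_i=F(t_{i+1})$ for a map $F$ on a finite set, and $F$ depends only on $\varphi$. The sequence of maps $F^N$ is ultimately periodic, and $t_0=F^N(t_N)$. Therefore, $\{N\mid\mathcal L_N\models\varphi\}$ is ultimately periodic. The set of $N$ for which $N+T$ is a square is not. ∎

For the full logic, we use systems whose rare choices only shift changepoints without altering their number.

**Lemma 7.3.** *No $\mathrm{GHyLTL_{S+C}}$ sentence defines $\mathit{Square}$ over the transition systems with a choice.*

*Proof.* Given $\varphi$, take $T$ from Lemma 7.1 for the formulas in its labels, and let $P=4T+8$. For $N>T+1$, let $\mathcal L_N$ consist of the traces that have $b$ at the positions $jP+e_j$ for $j\ge1$, and $a$ elsewhere. Here, $e_j\in\{0,1\}$ is arbitrary if $N$ divides $j$, and $e_j=0$ otherwise. This set is generated by a transition system and has a choice. Its longest common prefix has length $NP$. Let $\sigma_0$ be the trace with all $e_j=0$.

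*Eliminating stuttering.* Fix a label $\Gamma$. By Lemma 7.1, there are sets $D_0,\dots,D_{T+1}\subseteq[-T-1,T+1]$, independent of $N$ and of the trace, such that the proper $\Gamma$-changepoints are exactly the elements of $D_0$ and of the sets
$$jP+e_j+D_{\min(j,T+1)}\qquad(j\ge1).$$
The $\Gamma$-changepoints $c_0<c_1<\cdots$ of $\sigma_0$ thus form an ultimately periodic set. So the map $i\mapsto c_i$ is definable in $(\mathbb N,+)$.

If $D_{T+1}$ is empty, then every trace has the same $\Gamma$-changepoints as $\sigma_0$, because $e_j=0$ for $j\le T+1$. Otherwise, changepoint number $i$ of a trace is $c_i+e_j$, where $jP$ is the multiple of $P$ nearest to $c_i$ and $e_0=0$. Also, $e_j=1$ if and only if the trace has $b$ at position $jP+1$.

In both cases, an additive formula that is independent of $N$ expresses "changepoint number $i$ of $x$ is $n$". So iterated forward and backward $\Gamma$-steps are additive as well. Transcribing the semantics of $\varphi$ now yields a TA sentence without multiplication and without set variables that agrees with $\varphi$ on every $\mathcal L_N$.

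*Separating quotients and remainders.* Let $Q=NP$. We represent a number $qQ+r$, where $0\le r<Q$, by the pair $(q,r)$. We represent a trace by the set $E=\{q\ge1\mid e_{qN}=1\}$. The letter at $(q,r)$ is $b$ if and only if

- $r$ is a positive multiple of $P$, or
- $r=0$, $q\ge1$, and $q\notin E$, or
- $r=1$ and $q\in E$.

The equation $(q,r)+(q',r')=(q'',r'')$ holds if and only if $r+r'=r''+\kappa Q$ and $q+q'+\kappa=q''$ for $\kappa=0$ or for $\kappa=1$.

We obtain a sentence about two structures: $(\mathbb N,+,Q)$ for the remainders, and $(\mathbb N,2^{\mathbb N},+,\in)$ for the quotients and traces. No atom involves both structures. As in [FV59], such a sentence is equivalent to a Boolean combination of sentences about one structure each. This follows by induction, passing to disjunctive normal form below each existential quantifier.

The sentences about the second structure do not depend on $N$. Those about the first are Presburger formulas in $Q$, so they define ultimately periodic sets. Hence, $\{N\mid\mathcal L_N\models\varphi\}$ is ultimately periodic. But the set of $N$ for which $NP$ is a square is infinite and has density $0$. ∎

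Finally, the trace $a^Nb^\omega$ has only finitely many suffixes, so fixpoints over it can be computed. Hence, for each $H_\mu$ sentence, the set of $N$ such that $\{a^Nb^\omega\}$ satisfies it is decidable. A TA sentence, however, can require $N$ to belong to the halting problem. Altogether, we have shown the following.

**Theorem 7.4.** *$\mathrm{HyperLTL_S}$ is not complete over the transition systems with a choice of period $1$. $\mathrm{GHyLTL_{S+C}}$ is not complete over the transition systems with a choice. $H_\mu$ is not complete over all transition systems.*

**Remark 7.5.** Non-termination cannot be dropped from Theorem 5.5(1). The sets $\{a^nb^\omega\mid n\ge N\}\cup\{a^\omega\}$ are asynchronous. By the argument for Lemma 7.1, for large $n$, the proper $\Gamma$-changepoints of $a^nb^\omega$ lie at fixed offsets from $0$ and from $n$. So on these sets, a $\mathrm{GHyLTL_{S+C}}$ sentence translates into a Presburger formula in $N$. In particular, it cannot define $\mathit{Square}$.

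## 8. A-AHLTL and $H_\mu$ Satisfiability

In this section, we apply Lemma 3.1 to the satisfiability problem, which asks whether a given sentence holds in some nonempty trace set. The set of propositions is now part of the input.

A universally quantified trajectory can check selection constraints, and thereby any arithmetical property of a trace. It can also check that a graph written on the trace has no infinite path. The second step builds on Finkel's observation that two-tape Büchi automata accept $\Sigma^1_1$-complete relations [Fin03]. We detect the moves of a trajectory by an alternating proposition, as in [BPS22, RZ26].

**Lemma 8.1.** *A-AHLTL satisfiability is $\Sigma^1_2$-hard under many-one reductions, even for sentences of the form $\exists x\exists y.\,\mathsf A\psi$.*

*Proof.* Let $S\in\Sigma^1_2$. By the tree normal form [Rog87, Chapter 16], there are directed graphs $G(e,X)$ on the positive integers, uniformly computable from $e\in\mathbb N$ and $X\subseteq\mathbb N$, such that
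$$e\in S\iff G(e,X)\text{ has no infinite path, for some }X.$$
By adding an isolated edge, we may assume that each of these graphs has an edge.

We write an edge $(m,n)$ as the *segment* $\mathsf{beg}\,\mathsf{src}^m\,\mathsf{mid}\,\mathsf{tgt}^n$. A *listing* of a graph is an infinite concatenation of segments of its edges in which every edge occurs infinitely often. Being a listing of $G(e,X)$ is an arithmetical property of $X$ and the word. Lemma 3.1 turns it into an LTL formula $\theta$ and constraints $Z_i=X_i{\restriction}A_i$. We regard all sets involved as propositions.

Let $\dagger$ be a new proposition. Put $\mathit{mv}_x=(\dagger_x\leftrightarrow\neg\mathbf X\dagger_x)$ and $\mathit{both}=\mathit{mv}_x\wedge\mathit{mv}_y$. Define
$$\mathit{link}(x,y,\chi)=\mathsf{mid}_x\wedge\mathsf{beg}_y\wedge\mathit{both}\wedge\mathbf X\big((\mathsf{tgt}_x\wedge\mathsf{src}_y\wedge\mathit{both})\ \mathbf U\ (\mathsf{beg}_x\wedge\mathsf{mid}_y\wedge\chi)\big),$$
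and write $\mathit{link}(x,y)$ if $\chi=\mathit{true}$. Let
$$\mathit{path}=\mathbf F\,\mathit{link}(x,y)\wedge\bigwedge_{(s,t)\in\{(x,y),(y,x)\}}\mathbf G\Big(\mathit{link}(s,t)\to\mathit{link}\big(s,t,\ \mathsf{mid}_t\,\mathbf U\,\mathit{link}(t,s)\big)\Big).$$
The formula $\psi$ is the conjunction of the following.

1. $\mathbf G(\mathit{mv}_x\vee\mathit{mv}_y)$.
2. $(\mathbf G\,\mathit{both})\to\big(\theta_x\wedge\mathbf G\bigwedge_p(p_x\leftrightarrow p_y)\big)$, where $\theta_x$ is $\theta$ read on $x$.
3. $\mathbf G\big(\mathit{mv}_x\wedge(\mathit{mv}_y\leftrightarrow(A_i)_x)\big)\to\mathbf G\big((A_i)_x\to((X_i)_x\leftrightarrow(Z_i)_y)\big)$, for each $i$.
4. $\neg\mathit{path}$.

Conjunct 1 holds along all trajectories if and only if $\dagger$ alternates on both traces. Indeed, a trajectory may advance one trace alone at any of its positions. Assume that this is the case. Then $\mathit{mv}_x$ holds exactly when $x$ advances, and likewise for $y$.

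The premise of Conjunct 2 singles out the synchronous trajectory. So this conjunct says that $x$ and $y$ hold the same trace, and that it satisfies $\theta$.

The premise of Conjunct 3 also singles out one trajectory, which is fair since $A_i$ is infinite. After $n$ steps along it, the pointer of $x$ is $n$ and that of $y$ is $|A_i\cap[0,n)|$. So this conjunct says that $Z_i=X_i{\restriction}A_i$.

Hence, Conjuncts 1–3 force the trace to carry a set $X$ and a listing of $G(e,X)$. Conversely, every set $X$ and every listing of $G(e,X)$ extend to a trace satisfying these conjuncts. It remains to show that, on such a trace, some trajectory satisfies $\mathit{path}$ if and only if the graph has an infinite path.

If $\mathit{link}(s,t)$ holds, then the target of the edge under $s$ equals the source of the edge under $t$. When the comparison ends, $t$ is at the letter $\mathsf{mid}$ of its edge. It cannot advance while $\mathsf{mid}_t$ continues to hold, because the next letter is $\mathsf{tgt}$. So the next link demanded by $\mathit{path}$ starts from that same edge. Thus, $\mathit{path}$ yields an infinite path in the graph.

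Conversely, let $g_0,g_1,\dots$ be the edges of an infinite path. Advance $x$ alone to the letter $\mathsf{mid}$ of a segment for $g_0$. Then advance $y$ alone to the beginning of a segment for $g_1$, and advance both until $y$ reaches $\mathsf{mid}$. Next, advance $x$ alone to the beginning of a segment for $g_2$, and continue with the roles exchanged. This is always possible, as every edge is listed infinitely often.

The resulting trajectory is fair. Links hold exactly at the beginnings of its joint phases, so it satisfies $\mathit{path}$.

Therefore, $\exists x\exists y.\,\mathsf A\psi$ is satisfiable if and only if $e\in S$. ∎

**Lemma 8.2.** *$H_\mu$ satisfiability is in $\Sigma^1_2$.*

*Proof.* The matrix of a sentence depends only on the quantified traces. So closing one trace of a model under Skolem functions yields a countable model, as in [FZ17] and [RZ25, Lemma 3.2]. A countable model is coded by one set, and trace quantifiers over it become number quantifiers.

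The matrix is a modal $\mu$-calculus formula over the structure of pointer tuples. It holds if and only if the verifier wins the associated parity game [EJ91], whose arena is computable from the traces. The statement that some strategy wins all plays is $\Sigma^1_2$. Finally, $\Sigma^1_2$ is effectively closed under number quantifiers and existential set quantifiers. ∎

A-AHLTL satisfiability is in $\Sigma^1_2$ by [RZ26, Theorem 3]. For fair trajectories, this also follows from Lemma 8.2 and the translation into $H_\mu$. The same translation transfers Lemma 8.1 to $H_\mu$. Hence, the bounds match.

**Theorem 8.3.** *The satisfiability problems for A-AHLTL and for $H_\mu$ are $\Sigma^1_2$-complete under many-one reductions.*

## 9. Conclusion

We have characterized the expressive power of stuttering and of contexts on non-terminating asynchronous systems. There, each mechanism alone yields all of second-order arithmetic over the traces of the system, with the same quantifier alternation. So the high complexity of model-checking found in [RZ25] reflects what these logics can say about ordinary systems. On such systems, no further operator whose semantics is definable in trace arithmetic can make them more expressive. Differences reappear on systems that cannot idle and in the satisfiability problem.

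Two questions remain. We have shown that AHLTL is subsumed by the other logics on non-terminating asynchronous systems, but we have not characterized its own expressive power. Also, Theorem 6.1 starts at three quantifier blocks. It would be interesting to describe the first two levels by combining complexity bounds with closure properties.
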